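# Minimax Rates for Localizing Stationary Gaussian MEG Sources in Unknown Aperiodic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Autocorrelation-based beamforming treats any non-white activity as signal, but the background activity of the brain is itself non-white. We allow every voxel to carry its own unknown mixture of first-order autoregressive noises with nonnegative coefficients. For a fixed number of separated stationary Gaussian sources, with arbitrary bounded spectra and cross-spectra and a known nondegenerate lead field, we determine the minimax localization error of each source up to constants. For rational spectra and trials that are not too short, the rate is explicit and is attained without knowledge of the spectra. With $N$ time points, an uncoupled oscillator of frequency $\theta$ and damping $\tau$ is localized at the exact rate $N^{-\gamma/2}$, where $\gamma=(2/\pi)\arctan\{\sin(\theta/2)/\sinh(\tau/2)\}<1$. Its frequency and damping are jointly estimable at the same rate, and its power at the exact rate $N^{-\gamma/2}\log N$. Time-asymmetric coupling between sources restores the localization rate $N^{-1/2}$.

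*Some key words:* MEG neuroimaging; Beamforming; Aperiodic activity; Ljung–Box statistic; Harmonic measure; Minimax rates.

## 1 Introduction

Magnetoencephalography (MEG) records the magnetic fields of neuronal currents with a few hundred sensors outside the head. The sources of interest are usually modelled by a few current dipoles, whose fields can be computed from Maxwell's equations (Sarvas, 1987). The rest of the brain is active too, and its fields reach the sensors through the same forward model. Noise at a voxel therefore has the same spatial signature as a source there, and one must use temporal structure to tell them apart. This paper determines how accurately that can be done.

Existing approaches fall roughly into two groups. The first assumes that the noise is white, or has short finite memory, and removes it by using lagged covariances. Examples are the instrumental variable estimators of Stoica et al. (1994) and the temporal autocorrelation-based beamformer (TAB) of Zhang and Su (2015). The TAB maps the Ljung–Box (1978) statistic over the brain in order to resist voxel-specific noise. Zhang and Su proved that this index is estimated consistently for uncorrelated sources, when the numbers of sensors $n$ and time instants $J$ satisfy $n^2\sqrt{\log(n)/J}\to0$. The second group allows coloured noise of a prescribed form, such as a Kronecker product (de Munck et al., 2002), a scale-free spectrum (Wen and Liu, 2016), or a parametric $1/f$-like curve (Donoghue et al., 2020). Gerster et al. (2022) describe the practical difficulties of separating rhythms from such backgrounds.

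Two issues remain. Firstly, being non-white does not make a voxel a source. Autoregressive noise with autocorrelations $a^l$ has a larger population Ljung–Box index than a rhythm with autocorrelations $e^{-\tau l}\cos\theta l$, $0<\theta<\pi$, whenever $a\ge e^{-\tau}$. Secondly, when the noise spectrum changes from voxel to voxel and has no parametric form, we are aware of no result saying which sources can be localized, or how precisely.

We answer these questions for Gaussian backgrounds that are arbitrary mixtures of relaxations, that is, of AR(1) processes with nonnegative coefficients. Such mixtures include white noise and are a classical mechanism for $1/f$-like spectra (Granger, 1980). We assume a fixed number of separated stationary Gaussian sources, bounded spectra, and a known nondegenerate lead field. The sources may be correlated, even perfectly, and no noise-only recording is used. The results are as follows.

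1. The minimax error for source $j$ is of order $1/(1+K_j)$, where $K_j$ is a constrained version of the population Ljung–Box index (Theorem 1). This holds for every source spectrum and sample size. It gives a necessary and sufficient condition for consistent localization at a given source spectrum (Corollary 1).
2. Suppose the spectra are rational, there are $N$ time points in total, and each trial has length at least $4\log^2N$. An uncoupled damped oscillator then has minimax error of order
$$N^{-\gamma/2},\qquad \gamma=\frac2\pi\arctan\frac{\sin(\theta/2)}{\sinh(\tau/2)}. \tag{1.1}$$
A source with a time-asymmetric cross-covariance has error of order $N^{-1/2}$. One data-driven procedure attains these rates for all such sources simultaneously (Theorems 2 and 3).
3. For uncoupled oscillators with separated poles and the same trial lengths, the same exponent governs the estimation of frequency and damping. Estimating power costs exactly one further factor $\log N$ (Theorem 4).

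Several ingredients come from earlier work. Matching a linear procedure to a hardest two-point problem follows Donoho and Liu (1991). Power laws given by harmonic measure are classical in analytic continuation (Ransford, 1995; Trefethen, 2020). Brown and Grabovsky (2024) found an explicit one for the deterministic extrapolation of completely monotone functions. Berg and Song (2023) estimated autocovariances that are mixtures of relaxations, whereas here such a mixture is the nuisance. Nolte et al. (2004) observed that time-asymmetric coupling cannot be produced by mixing independent noises. Our selection of lag windows uses the maximal-volume idea of Awerbuch and Kleinberg (2008).

Section 2 describes the model and the procedure. Section 3 evaluates the exponent for typical rhythms, and Section 4 concludes. The theorems are stated in the Appendix and proved in the supplementary materials that follow it.

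## 2 Methodology

We observe $m$ independent trials, with $m$ even. In each trial the $n$ sensors record
$$\mathbf Y(t)=\sum_{j=1}^q x(r_j)\beta_j(t)+\varepsilon(t)=X\beta(t)+\varepsilon(t),\qquad 1\le t\le J. \tag{2.1}$$
Here $x(r)$ is the known $n\times d$ lead field at a point $r$ of a compact set $\Omega\subset\mathbb R^3$, and $\beta_j(t)\in\mathbb R^d$ is a dipole moment. Let $R(l)=E\beta(t+l)\beta(t)^T$, and let $R_{j\cdot}(l)$ be its $j$th block of $d$ rows.

The background $\varepsilon$ collects sensor noise and the noise of all voxels. We call it *aperiodic* if
$$E\varepsilon(t+l)\varepsilon(t)^T=\int_{[0,1]}g_a(l)\,M(da),\qquad g_a(l)=(1-a)a^{|l|}, \tag{2.2}$$
for some measure $M$ with positive semidefinite $n\times n$ values. We use $0^0=1$, so $g_0$ is white noise. Model (2.2) holds when each voxel emits an independent mixture of relaxations with its own mixing measure. It also allows spatially correlated noise.

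Fix $\delta_0>0$. A *configuration* $\mathbf r$ is a nonempty list of at most $q$ points of $\Omega$ at mutual distances at least $\delta_0$. Its lead fields form the matrix $X(\mathbf r)$, and $\Pi_{\mathbf r}$ is the orthogonal projection onto the columns of $X(\mathbf r)$. The true locations form a $q$-point configuration. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

### 2.1 Estimation of sensor autocovariances

Put $N=mJ$ and $N_l=m(J-|l|)$ for $|l|<J$. Split the trials into two halves. For $k=1,2$, let $\hat C_k(l)$ be the average of the $N_l/2$ products $\mathbf Y(t+l)\mathbf Y(t)^T$ available in half $k$.

A *window* is a real sequence $h=(h_l)_{|l|<J}$. For a scalar or matrix sequence $u$, write $u[h]=\sum_lh_lu(l)$. The admissible windows are
$$\mathcal H=\Big\{h:\ \sum_l h_l^2/N_l\le1,\quad |g_a[h]|\le1\ \text{ for all }a\in[0,1]\Big\}. \tag{2.3}$$
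Let $\mathcal H(J_0)$ consist of those that vanish for $|l|>J_0$, where $1\le J_0<J$. Define
$$K(u)=\max_{h\in\mathcal H}\|u[h]\|,\qquad K_j=K(R_{j\cdot}),\qquad K_{j0}=\max_{h\in\mathcal H(J_0)}\|R_{j\cdot}[h]\|.$$

The first constraint in (2.3) controls sampling variance. Under that constraint alone, the maximum of $\{\sum_{l=1}^{J_0}h_lu(l)\}^2$ is $\sum_{l=1}^{J_0}N_lu(l)^2$, which is the Ljung–Box sum up to normalization. The second constraint keeps the contribution of every aperiodic background bounded as $N$ grows.

### 2.2 Neuronal activity indices

Let $D=(dq)^2$. The procedure has three steps, with ties broken measurably.

**Window step.** Let $D'$ be the smaller of $D$ and the dimension of the span of $\{\hat C_1[h]:h\in\mathcal H(J_0)\}$. Choose $h^1,\dots,h^{D'}\in\mathcal H(J_0)$ to maximize the volume of the parallelepiped spanned by the $\hat C_1[h^i]$, in the Frobenius inner product. Set $h^i=0$ for $D'<i\le D$, and form
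$$W=\sum_{i=1}^D\hat C_2[h^i]\,\hat C_2[h^i]^T.$$

**Fitting step.** Let $\hat{\mathbf r}$ maximize $\operatorname{tr}(\Pi_{\mathbf r'}W)$ over $q$-point configurations $\mathbf r'$. This is the usual least squares dipole fit (Mosher et al., 1992), applied to $W$.

**Mapping step.** The windowed autocovariance beamformer index is
$$\mathrm{WAB}(r)=\max_{|\eta|=1}\ \min\{w^T(W+I_n)w:\ w^Tx(r)\eta=1\}.$$
This is the minimum variance construction of Van Veen et al. (1997), with $W+I_n$ in place of the sensor covariance.

### 2.3 Choosing tuning constants

When $J\ge4\log^2N$ we take
$$J_0=\lfloor2\log^2N\rfloor. \tag{2.4}$$
The procedure then uses only $q$, $\delta_0$ and the lead field. It needs no frequency band, autoregressive order or noise level.

## 3 Numerical results

Table 1 evaluates (1.1) at a sampling rate of 1100 Hz. A peak with centre $f$ Hz and half-width $b$ Hz has $\theta=2\pi f/1100$ and $\tau=2\pi b/1100$, so $\gamma\approx(2/\pi)\arctan(f/b)$. The last column is $2^{2/\gamma}$, the factor by which $N$ must grow to halve $N^{-\gamma/2}$. At the parametric rate it would be 4. These are values of the formula, and we report no simulations.

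*Table 1: The exponent for four rhythms.*

| Centre (Hz) | Half-width (Hz) | $\gamma$ | Data factor |
|---|---|---|---|
| 10 | 1 | 0.94 | 4.4 |
| 20 | 5 | 0.84 | 5.2 |
| 6 | 3 | 0.70 | 7.1 |
| 2 | 2 | 0.50 | 16 |

## 4 Discussion and conclusion

In an unknown aperiodic background, the accuracy of localization depends on how hard the source is to imitate by signed mixtures of relaxations. The quantity $K_j$ measures this difficulty. For an uncoupled rhythm, the sharpness of the spectral peak determines the exponent of the rate. Standard errors of order $N^{-1/2}$ for its location or power therefore rest on assumptions about the background that go beyond (2.2).

The analysis has limitations. It assumes stationary Gaussian data, so it does not cover transient evoked responses. The forward model and the number of sources are known. The rates are exact only up to constants, which can be large for close or deep sources. We have not studied the computational cost of the two maximizations in Section 2.2, nor the comparison of two stimuli.

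## Appendix: Theoretical analysis

Spectral densities are normalized so that white noise of unit variance has density one. We use two conditions.

**(A1)** The processes $\beta$ and $\varepsilon$ are independent, stationary and Gaussian with mean zero. The spectral density matrix of $\beta$ has operator norm at most $B$. The background satisfies (2.2) with $\operatorname{tr}M([0,1])\le B$.

**(A2)** The set $\Omega$ contains $q$ disjoint balls of radius $\delta_0$. The lead field satisfies $\|x(r)\|\le1$ and $\|x(r)-x(r')\|\le\Lambda|r-r'|$. There is $\kappa>0$ such that, for all configurations $\mathbf r,\mathbf r'$, all block vectors $u,u'$ and all $j$,
$$|X(\mathbf r)u|\ge\kappa|u|,\qquad |X(\mathbf r)u-X(\mathbf r')u'|\ge\kappa\,|u_j|\operatorname{dist}(r_j,\mathbf r'). \tag{A.1}$$

The inequalities (A.1) are a quantitative form of the usual linear independence of lead fields. They hold in the standard head model.

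**Proposition 1** *Consider a spherical head and tangential dipoles ($d=2$) in a closed ball $\Omega$ inside the head that avoids its centre. Place radial magnetometers at the first $n$ points of a sequence that is dense in an open patch of a larger concentric sphere. Then for every sufficiently large $n$, (A.1) holds with some $\kappa>0$.*

In Theorems 1 and 2, the positive constants $c$ and $C$ depend only on $q,d,B,\delta_0,\kappa,\Lambda$ and the diameter of $\Omega$, unless stated otherwise. No relation between $n$ and $N$ is required.

### Localization with known source autocovariances

For a given $R$, define the minimax error
$$\mathcal E_j(R)=\inf_{\tilde{\mathbf r}}\ \sup_{\mathbf r,M}\ E\operatorname{dist}(r_j,\tilde{\mathbf r}).$$
The supremum is over $q$-point configurations and backgrounds satisfying (A1). The infimum is over all configuration-valued estimators, which may depend on $R$.

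**Theorem 1** *Under (A1) and (A2), for every $R$, $J$, $j$ and even $m$,*
$$\frac{c}{1+K_j}\le\mathcal E_j(R)\le\frac{C}{1+K_j}.$$
*Suppose further that source $j$ is uncorrelated with the others, or that the matrices $x(r)\eta\eta^Tx(r)^T$ span all symmetric $n\times n$ matrices. Then the lower bound persists when the background is restricted to white sensor noise plus independent aperiodic noises at finitely many voxels. In that case $c$ depends also on the sensor array.*

**Corollary 1** *Under (A1) and (A2), fix $R$ and let $J\to\infty$. Then $\mathcal E_j(R)\to0$ if and only if some entry of $R_{j\cdot}$ is not of the form $\int g_a(l)\,\nu(da)$, $l\in\mathbb Z$, for any finite signed measure $\nu$ on $[0,1]$.*

**Remark 1** More trials cannot replace longer trials. For fixed $J$, the $g_a$ span all even sequences on $|l|<J$, by the Vandermonde determinant. If $R_{j\cdot}(l)$ is even in $l$, then $K_j$ stays bounded as $m\to\infty$, and the minimax error does not tend to zero.

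### Beamforming with unknown source autocovariances

**Theorem 2** *Under (A1) and (A2), the procedure of Section 2.2 has the following properties, for every $j$ and $0<\alpha<1$.*

*(a) $E\operatorname{dist}(r_j,\hat{\mathbf r})\le C(1/K_{j0}+J_0/K_{j0}^2)$.*

*(b) With probability at least $1-\alpha$, simultaneously for all $r\in\Omega$,*
$$\mathrm{WAB}(r)\operatorname{dist}(r,\mathbf r)^2\le C/\alpha .$$

*(c) If source $j$ is uncorrelated with the others, then $\mathrm{WAB}(r_j)\ge c\alpha K_{j0}^2$ with probability at least $1-\alpha-CJ_0/K_{j0}^2$.*

**Remark 2** Part (b) is a family-wise guarantee: every high value on the map lies near a true source. When (c) applies and $J_0=o(K_{j0}^2)$, the segregation coefficient $\mathrm{WAB}(r)/\mathrm{WAB}(r_j)$, in the sense of Zhang and Su (2015), is $O_p\{K_{j0}^{-2}\operatorname{dist}(r,\mathbf r)^{-2}\}$.

### Rhythmic sources

Suppose that $\beta$ has a rational spectral density, as every stationary vector ARMA process does. By partial fractions, each entry $u$ of $R$ has the form
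$$u(l)=\sum_i\sum_{k=0}^{\mu_i-1}c_{ik}\,\frac{d^k}{dz^k}z^l\Big|_{z=z_i},\qquad l\ge0, \tag{A.2}$$
with distinct $z_i$ in the open unit disc and $c_{i,\mu_i-1}\ne0$. We call $z_i$ a pole of order $\mu_i$.

Let $\mathcal D$ be the open unit disc with $[0,1)$ removed. On $\mathcal D$ take $\operatorname{Im}\sqrt z>0$ and set
$$s(z)=\log\frac{1+\sqrt z}{1-\sqrt z},\qquad \gamma(z)=\frac2\pi\operatorname{Im}s(z)=\frac2\pi\arctan\frac{2\operatorname{Im}\sqrt z}{1-|z|}.$$
Extend $\gamma$ continuously by zero to $[0,1)$. At $z=e^{-\tau+i\theta}$ with $0<\theta<2\pi$, it is the exponent in (1.1).

**Theorem 3** *Assume (A1) and (A2), with a fixed rational source spectrum. Let $N\to\infty$ with $J\ge4\log^2N$, and take $J_0$ from (2.4).*

*(a) If $R_{j\cdot}(l)\neq R_{j\cdot}(-l)$ for some $l$, then $\mathcal E_j(R)\asymp N^{-1/2}$.*

*(b) Suppose that $R_{j\cdot}$ is even and has a pole in $\mathcal D$. Let $\gamma$ be the largest value of $\gamma(z)$ over the poles of its entries, and $\mu$ the largest order of a pole attaining that value. Then*
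$$\mathcal E_j(R)\asymp N^{-\gamma/2}(\log N)^{1-\mu}.$$

*(c) If $R_{j\cdot}$ is even and all its poles are simple and lie in $[0,1)$, then $\mathcal E_j(R)\asymp1$.*

*In cases (a) and (b), the estimator $\hat{\mathbf r}$, which does not use $R$, attains the stated rate uniformly over locations and backgrounds.*

We next turn to the parameters of the rhythms. Let the signal in (2.1) be $\sum_{j=1}^qy_j\alpha_j(t)$, where the $y_j$ are unknown lead field vectors of unit length. The $\alpha_j$ are independent Gaussian oscillators with autocovariances $A_j\operatorname{Re}z_j^{|l|}$, as in Matsuda and Komaki (2017). The pole $z_j$ encodes frequency and damping, and $A_j$ is the power at the sensors. Assume $A_j\in[A_-,A_+]$ with $0<A_-<A_+$. Assume also $z_j\in\mathcal Z_j$, where the $\mathcal Z_j$ are given disjoint closed discs of positive radius in the open upper half of the unit disc.

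**Theorem 4** *In this model, with $n$ fixed and the background as in (A1), let $N\to\infty$ with $J\ge4\log^2N$. Then*
$$\inf_{\hat z_j}\sup\,N^{\gamma(z_j)/2}E|\hat z_j-z_j|\asymp1,\qquad \inf_{\hat A_j}\sup\,\frac{N^{\gamma(z_j)/2}}{\log N}E|\hat A_j-A_j|\asymp1,$$
*where the suprema are over all parameters and backgrounds. The lower bounds hold in every neighbourhood of each interior value of $(A_j,z_j)$, even if all locations are known.*

**Remark 3** Long-memory mixtures and random walks can be handled by differencing the data, provided their increments have bounded variance. Differencing replaces $g_a$ by
$$\tilde g_a(0)=1,\qquad \tilde g_a(l)=-(1-a)a^{|l|-1}/2\quad(l\ne0).$$
The proofs of Theorems 1 and 2 use only that the $g_a$ are scalar autocovariances, are continuous in $a$, have spectral densities at most 2, and include white noise. The $\tilde g_a$ share these properties, so both theorems hold with $\tilde g_a$ in (2.2) and (2.3).

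## Supplementary materials: Proofs

### S.1 Upper bounds

Write $E_k(l)=\hat C_k(l)-XR(l)X^T$.

**Lemma 1** *For each $h\in\mathcal H$, $E\|E_k[h]\|^2\le C$. Moreover, $E\sup_{h\in\mathcal H(J_0)}\|E_k[h]\|^2\le CJ_0$.*

*Proof.* The mean of $E_k[h]$ is $\int g_a[h]\,M(da)$. Its norm is at most $\operatorname{tr}M([0,1])\le B$.

The spectral density of $g_a$ is at most $1+a\le2$. Hence sensor $i$ has spectral density at most
$$b_i=B|X_{i\cdot}|^2+2M_{ii}([0,1]),\qquad\text{and}\qquad\sum_ib_i\le(q+2)B.$$
Entry $(i,i')$ of $\hat C_k[h]$ is $U^TAV$, where $U$ and $V$ stack the records of sensors $i$ and $i'$ in half $k$. For each $l$, the matrix $A$ has $N_l/2$ entries equal to $2h_l/N_l$, and its other entries are zero. Thus $\|A\|^2\le2$. The Gaussian fourth moment formula gives
$$\operatorname{var}(U^TAV)=\operatorname{tr}(A\Sigma_{VV}A^T\Sigma_{UU})+\operatorname{tr}(A\Sigma_{VU}A\Sigma_{VU})\le2b_ib_{i'}\|A\|^2.$$
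Therefore $Z=\hat C_k-E\hat C_k$ satisfies $E\|Z[h]\|^2\le4(q+2)^2B^2$, which proves the first claim.

This variance bound used only the first constraint in (2.3). Applying it to a single lag gives $N_lE\|Z(l)\|^2\le C$. By the Cauchy–Schwarz inequality,
$$\sup_{h\in\mathcal H(J_0)}\|Z[h]\|^2\le\sum_{|l|\le J_0}N_l\|Z(l)\|^2,$$
and the second claim follows. ∎

Define
$$e_1=\sup_{h\in\mathcal H(J_0)}\|E_1[h]\|,\qquad e_2^2=\sum_{i=1}^D\|E_2[h^i]\|^2,\qquad S_j=\max_i\|R_{j\cdot}[h^i]\|.$$
The selected windows are independent of the second half of the data. Lemma 1 therefore gives $Ee_1^2\le CJ_0$ and $Ee_2^2\le C$.

**Lemma 2** *$K_{j0}\le DS_j+2(D+1)e_1/\kappa^2$.*

*Proof.* Fix $h^0\in\mathcal H(J_0)$ and put $G_i=\hat C_1[h^i]$. Write $G_0=\sum_{i=1}^{D'}c_iG_i+\xi$, with $\xi$ orthogonal to $G_1,\dots,G_{D'}$. Let $V>0$ be the maximal volume. Replacing $G_i$ by $G_0$ gives volume at least $|c_i|V$, so $|c_i|\le1$.

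If $D'<D$, then $\xi=0$. If $D'=D$, the matrices $R[h^0],\dots,R[h^D]$ are linearly dependent, so one of them is a combination of the others with coefficients in $[-1,1]$. The corresponding $G_i$ is then within $(D+1)e_1$ of the span of the other $D$ matrices, whose volume is at most $V$. The volume of all $D+1$ matrices is $V\|\xi\|$. Hence $\|\xi\|\le(D+1)e_1$.

In either case, (A.1) gives
$$\kappa^2\Big\|R[h^0]-\sum_ic_iR[h^i]\Big\|\le\Big\|X\Big(R[h^0]-\sum_ic_iR[h^i]\Big)X^T\Big\|\le2(D+1)e_1.$$
Take the $j$th block row and maximize over $h^0$. ∎

**Lemma 3** *Whatever windows are used to form $W$, we have $S_j\operatorname{dist}(r_j,\hat{\mathbf r})\le2e_2/\kappa^2$.*

*Proof.* Let $\hat\Pi^\perp=I_n-\Pi_{\hat{\mathbf r}}$. By the definition of $\hat{\mathbf r}$,
$$\sum_i\|\hat\Pi^\perp\hat C_2[h^i]\|^2\le\sum_i\|(I_n-\Pi_{\mathbf r})\hat C_2[h^i]\|^2\le e_2^2.$$
Thus $\|\hat\Pi^\perp XR[h^i]X^T\|\le2e_2$. The first inequality in (A.1) gives $\|\hat\Pi^\perp XR[h^i]\|\le2e_2/\kappa$. The second, applied to each column of $R[h^i]$, bounds the same norm below by $\kappa\|R_{j\cdot}[h^i]\|\operatorname{dist}(r_j,\hat{\mathbf r})$. ∎

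**Proof of Theorem 2.** By Lemma 2 and Markov's inequality,
$$P\{S_j<K_{j0}/(2D)\}\le CJ_0/K_{j0}^2. \tag{S.1}$$
Outside this event use Lemma 3, and on it bound the error by the diameter of $\Omega$. This proves (a).

For (b), take $r$ different from the true locations and $|\eta|=1$. Put $y=(I_n-\Pi_{\mathbf r})x(r)\eta$ and $w=y/|y|^2$. By (A.1), $|y|\ge\kappa\operatorname{dist}(r,\mathbf r)$. Also $w^Tx(r)\eta=1$ and $w^TX=0$, so $w^TWw\le e_2^2|w|^2$. Hence, for all $r$,
$$\mathrm{WAB}(r)\operatorname{dist}(r,\mathbf r)^2\le(1+e_2^2)/\kappa^2,$$
and Markov's inequality proves (b).

For (c), the off-diagonal blocks in the $j$th block row and column of $R$ vanish. For some $i$ there are unit vectors $\zeta,\eta$ with $R_{jj}[h^i]\zeta=\sigma\eta$ and $\sigma\ge S_j/\sqrt d$. By (A.1), there is $y$ with $|y|\le1/\kappa$ such that $X^Ty$ has $j$th block $\zeta$ and all other blocks zero. Whenever $w^Tx(r_j)\eta=1$,
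$$\sigma=w^T(\hat C_2[h^i]-E_2[h^i])y\le\kappa^{-1}(1+e_2^2)^{1/2}\{w^T(W+I_n)w\}^{1/2}.$$
Thus $\mathrm{WAB}(r_j)\ge\kappa^2S_j^2/\{d(1+e_2^2)\}$. Apply (S.1) and Markov's inequality. ∎

### S.2 Lower bounds

For sequences on $|l|<J$, put $\|u\|_N^2=\sum_lN_l\|u(l)\|^2$. The set $\mathcal H$ is the polar of the compact symmetric set
$$\{e:\|e\|_N\le1\}\cup\{\pm g_a:0\le a\le1\}.$$
By the bipolar theorem, a scalar sequence $u$ lies in $K(u)$ times the convex hull of this set. Hence, on $|l|<J$,
$$u=\int g_a\,\nu(da)+e,\qquad|\nu|([0,1])\le K(u),\qquad\|e\|_N\le K(u). \tag{S.2}$$
If $u$ is odd, then $K(u)=\|u\|_N$. Indeed the maximizing window under the first constraint, $h_l=N_lu(l)/\|u\|_N$, is odd and annihilates every $g_a$.

**Lemma 4** *Let $P_1,\dots,P_p$ be linearly independent positive semidefinite $n\times n$ matrices. There is $c_0>0$, depending only on these matrices, $n$ and $B$, with the following property. Suppose that the autocovariances of two centred stationary Gaussian signals differ by $\Delta$, that the symmetric part of each $\Delta(l)$ lies in the span of the $P_k$, and that $K(\Delta)\le c_0$. Then one can add backgrounds satisfying (A1) so that the two laws of the data have total variation distance at most $1/2$. Each background consists of white sensor noise and independent aperiodic components with spatial covariances $P_k$.*

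*Proof.* Let $\Delta$ be the second autocovariance minus the first. Write
$$\Delta(l)=\sum_ku_k(l)P_k+\Delta^-(l),$$
with $\Delta^-(l)$ antisymmetric. Since $\Delta(-l)=\Delta(l)^T$, the sequence $\Delta^-$ is odd. Each $u_k(l)$, and each entry of $\Delta^-(l)$, is a fixed linear functional of $\Delta(l)$. Therefore $K(u_k)\le Cc_0$ and $\|\Delta^-\|_N\le Cc_0$.

Decompose each $u_k$ by (S.2), with measure $\nu_k=\nu_k^+-\nu_k^-$ and remainder $e^{(k)}$. Put $\sigma^2=B/(2n)$, and let $\mathbf 1_0$ denote the unit mass at $a=0$. Give the first and second signals the backgrounds
$$M=\sigma^2I_n\mathbf 1_0+\sum_kP_k\nu_k^+,\qquad M'=\sigma^2I_n\mathbf 1_0+\sum_kP_k\nu_k^-.$$
Both satisfy (A1) when $c_0$ is small. The autocovariances of the data now differ by $\sum_ke^{(k)}P_k+\Delta^-$. The covariance matrices $\Sigma,\Sigma'$ of the complete data therefore satisfy
$$\|\Sigma'-\Sigma\|=\Big\|\sum_ke^{(k)}P_k+\Delta^-\Big\|_N\le Cc_0.$$
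Both matrices are at least $\sigma^2I$. The two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\|\Sigma'-\Sigma\|^2/(2\sigma^4).$$
Pinsker's inequality completes the proof for small $c_0$. ∎

**Proof of Theorem 1.** For the upper bound, form $W$ from one nonrandom window attaining $K_j$. Lemmas 1 and 3 bound the expected error by $C/K_j$. The error is also at most the diameter of $\Omega$.

For the lower bound, let $\mathbf r$ consist of the centres of the balls in (A2). Obtain $\mathbf r'$ by moving $r_j$ a distance $\delta\le\delta_0/2$ to $r_j'$, and put $X'=X(\mathbf r')$. The signal autocovariances differ by
$$\Delta(l)=(X'-X)R(l)X'^T+XR(l)(X'-X)^T.$$
Only the $j$th block of $X'-X$ is nonzero. The $j$th block column of $R[h]$ is the transpose of $R_{j\cdot}[\check h]$, where $\check h_l=h_{-l}$ is also admissible. Hence $K(\Delta)\le2\sqrt q\,\Lambda\delta K_j$.

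Both signals lie in a subspace of dimension at most $(q+1)d$. Apply Lemma 4 in orthonormal coordinates of that subspace, with a fixed positive semidefinite basis of the symmetric matrices. Then $c_0$ can be chosen to depend only on $q,d,B$. Take
$$\delta=\min\{\delta_0/2,\ c_0/(2\sqrt q\,\Lambda K_j)\}.$$
No configuration is at distance less than $\delta/2$ from both $r_j$ and $r_j'$. A single point cannot be, and two such points would be less than $2\delta\le\delta_0$ apart. Since the total variation distance is at most $1/2$, the error is at least $\delta/2$ with probability at least $1/4$ under one of the two laws. Thus $\mathcal E_j(R)\ge\delta/8$.

For the last assertion, apply Lemma 4 in $\mathbb R^n$. Choose the $P_k$ among the matrices $x(r)\eta\eta^Tx(r)^T$ so that they form a basis of the span of all such matrices. Under either hypothesis, the symmetric part of $\Delta(l)$ lies in this span. Each $P_k$ represents noise at a single voxel. ∎

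**Proof of Corollary 1.** If $u=\int g_a\,\nu(da)$, then $K(u)\le|\nu|([0,1])$ for all $m$ and $J$. Conversely, suppose $K(u)$ is bounded along a subsequence. In (S.2) the remainder tends to zero at each fixed lag, and the measures have a weak-* limit point $\nu$. Then $u=\int g_a\,\nu(da)$ on $\mathbb Z$. Apply Theorem 1. ∎

### S.3 The exponent

Associate with a window the polynomial $p_h(z)=\sum_lh_lz^{|l|}$, so that $g_a[h]=(1-a)p_h(a)$. Put
$$\lambda=\frac{\log N}{\pi},\qquad\Phi(z)=e^{-i\lambda s(z)},\qquad\text{so that }|\Phi(z)|=N^{\gamma(z)/2}\text{ on }\mathcal D.$$

**Lemma 5** *On each compact subset of the open unit disc, $|p_h(z)|\le CN^{\gamma(z)/2}$ for all $h\in\mathcal H$. The constant depends only on the subset.*

*Proof.* The polynomial $f(z)=(1-z)p_h(z)$ has modulus at most 1 on $[0,1]$, which settles points of that segment. By Parseval's identity, the mean of $|f|^2$ over the unit circle $\mathbb T$ is at most $8N$.

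For $z\in\mathcal D$, let $\omega_z$ be harmonic measure in $\mathcal D$. The function $\gamma$ is bounded and harmonic, with boundary values 1 on $\mathbb T\setminus\{1\}$ and 0 on $[0,1)$. Hence $\omega_z(\mathbb T)=\gamma(z)$. On $\mathbb T$, the measure $\omega_z$ is dominated by the Poisson measure of the full disc. Subharmonicity of $\log|f|$ and the inequality $\log x\le x$ give
$$\log|f(z)|\le\int_{\mathbb T}\log|f|\,d\omega_z\le\gamma(z)\log\sqrt N+\int_{\mathbb T}\frac{|f|}{\sqrt N}\,d\omega_z\le\gamma(z)\log\sqrt N+\sqrt8\,\frac{1+|z|}{1-|z|}.$$
Exponentiate and divide by $|1-z|$. ∎

A single short window attains this bound throughout $\mathcal D$.

**Lemma 6** *For large $N$ there is a real polynomial $H$ of degree at most $\lceil\log^2N\rceil$ with $|H|\le2$ on $[0,1]$ and $|H|\le2\sqrt N$ on $\mathbb T$. For each fixed $k\ge0$, uniformly on compact subsets of $\mathcal D$,*
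$$|H^{(k)}(z)|\asymp N^{\gamma(z)/2}(\log N)^k. \tag{S.3}$$

*Proof.* Since $s$ is an odd function of $\sqrt z$, the function $F(z)=\cos\{\lambda s(z)\}$ extends analytically to the unit disc, with real Taylor coefficients. We have $|F|\le1$ on $[0,1)$ and $|F|\le e^{\lambda\pi/2}=\sqrt N$ on the disc. So every Taylor coefficient has modulus at most $\sqrt N$.

Let $\rho=1-1/\log N$, and let $H$ be the Taylor polynomial of $F(\rho z)$ of degree $L=\lceil\log^2N\rceil$. For $|z|\le1$,
$$|H(z)-F(\rho z)|\le\frac{\sqrt N\rho^L}{1-\rho}\le\frac{\log N}{\sqrt N}\le1.$$
This proves the first two bounds.

On $\mathcal D$ we have $F=(\Phi+1/\Phi)/2$ and $|\Phi|\ge1$, so $|H(z)-\Phi(\rho z)/2|\le2$. By Cauchy's estimates and the chain rule, on compact subsets,
$$H^{(k)}(z)=\tfrac12\Phi(\rho z)\big[\{-i\lambda\rho s'(\rho z)\}^k+O(\lambda^{k-1})\big]+O(1).$$
Here $s'(z)=1/\{\sqrt z(1-z)\}\neq0$ and $\gamma(\rho z)=\gamma(z)+O(1/\log N)$. This gives (S.3). ∎

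We shall use the following consequence. Let $Q$ be a fixed complex polynomial. For large $N$, the degree of $QH$ is at most $J_0\le J/2$, and $N_l\ge N/2$ at these lags. By Parseval's identity and Lemma 6, there is $c>0$ such that the real and imaginary parts of the coefficient sequence of $cQH$, placed at lags $l\ge0$, both belong to $\mathcal H(J_0)$.

**Proof of Theorem 3.** (a) The Cauchy–Schwarz inequality gives $K_j\le\sqrt N(\sum_l\|R_{j\cdot}(l)\|^2)^{1/2}$. Choose a lag $l>0$ at which evenness fails. The odd window $h_{\pm l}=\pm(N_l/2)^{1/2}$ gives $K_{j0}\ge c\sqrt N$.

(b) For an even entry $u$, (A.2) gives
$$u[h]=\sum_{i,k}c_{ik}\,p_h^{(k)}(z_i). \tag{S.4}$$
At a pole $z_i\in\mathcal D$, the function $\gamma$ is locally Lipschitz. Lemma 5 and Cauchy's estimate on a circle of radius $1/\log N$ give
$$|p_h^{(k)}(z_i)|\le CN^{\gamma(z_i)/2}(\log N)^k.$$
At a pole in $[0,1)$, a small fixed circle gives $O(N^\epsilon)$ for any $\epsilon>0$. Hence $K_j\le CN^{\gamma/2}(\log N)^{\mu-1}$.

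For the reverse inequality, choose an entry $u$ and a pole $z_1$ of $u$ with $\gamma(z_1)=\gamma$ and order $\mu$. Take $Q$ with $Q(z_1)=1$ and a zero of order $\mu_i$ at every other pole $z_i$ of $u$. With $QH$ in place of $p_h$, the right side of (S.4) equals $c_{1,\mu-1}H^{(\mu-1)}(z_1)$ plus a fixed combination of lower derivatives of $H$ at $z_1$. By (S.3), its modulus is of order $N^{\gamma/2}(\log N)^{\mu-1}$. One of the two windows obtained from $cQH$ therefore shows that $K_{j0}$ is at least of this order.

In (a) and (b) we thus have $K_{j0}\asymp K_j$ and $J_0=o(K_{j0})$. Theorems 1 and 2(a) give the rates and their attainment. In (c), each entry of $R_{j\cdot}$ is a finite linear combination of the $g_a$, so $K_j$ is bounded. ∎

**Proof of Theorem 4.** *Upper bounds.* We apply Prony's annihilating polynomial argument to windowed autocovariances. For $0\le k<4q$, let $T_k=\operatorname{tr}\hat C_1[h]$, where $h$ is the coefficient sequence of $z^kH(z)$. The signal spectrum is uniformly bounded, so the proof of Lemma 1 gives
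$$T_k=\sum_{j=1}^q\operatorname{Re}(b_jz_j^k)+\xi_k,\qquad b_j=A_jH(z_j),\qquad E|\xi|^2\le C.$$
By (S.3), $|b_j|\asymp N^{\gamma(z_j)/2}$.

Fit $\hat b_j\in\mathbb C$ and $\hat z_j\in\mathcal Z_j$ by least squares. The fitted vector is within $2|\xi|$ of the noise-free vector. Hence every polynomial $f$ of degree less than $4q$ with bounded coefficients satisfies
$$\sum_{i=1}^q\Big\{b_if(z_i)+\overline{b_i}f(\overline{z_i})-\hat b_if(\hat z_i)-\overline{\hat b_i}f(\overline{\hat z_i})\Big\}=O(|\xi|).$$
Let $f_0$ be the monic polynomial whose zeros are the $4q-2$ nodes in this sum other than $z_j$ and $\hat z_j$. It is bounded away from zero on $\mathcal Z_j$. Taking $f=(z-\hat z_j)f_0$, and then $f=f_0$, yields
$$|b_j|\,|\hat z_j-z_j|\le C|\xi|,\qquad|\hat b_j-b_j|\le C|\xi|.$$
The first inequality proves the bound for $z_j$.

Let $\hat A_j$ be $|\hat b_j/H(\hat z_j)|$ truncated to $[A_-,A_+]$, and put $\epsilon=|\xi|\log N/|b_j|$. By (S.3), $|H'/H|\le C\log N$ on $\mathcal Z_j$. If $\epsilon\le1$, then both $\hat b_j/b_j$ and $H(z_j)/H(\hat z_j)$ equal $1+O(\epsilon)$, so $|\hat A_j-A_j|\le C\epsilon$. If $\epsilon>1$, the truncation gives the same bound. Take expectations.

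*Lower bounds.* Fix all parameters, with $(A_j,z_j)=(A,z)$ interior, and let $\delta=cN^{-\gamma(z)/2}$. Since $s$ is conformal near $z$, we can define $(A',z')$ by
$$s(z')=s(z)+i\delta,\qquad A'=Ae^{-\lambda\delta}.$$
Then $|z'-z|\asymp\delta$, $|A'-A|\asymp\delta\log N$ and $N^{\gamma(z')}\asymp N^{\gamma(z)}$. Moreover $A'\Phi(z')=A\Phi(z)$.

By Lemma 5, $p_h/\Phi$ is analytic and bounded near $z$, uniformly in $N$ and $h\in\mathcal H$. It is therefore uniformly Lipschitz there, and
$$|A'p_h(z')-Ap_h(z)|=A|\Phi(z)|\,\Big|\frac{p_h}{\Phi}(z')-\frac{p_h}{\Phi}(z)\Big|\le CN^{\gamma(z)/2}\delta=Cc.$$
The signal autocovariances differ by $\Delta(l)=\operatorname{Re}(A'z'^{|l|}-Az^{|l|})\,y_jy_j^T$, so $K(\Delta)\le Cc$. For small $c$, Lemma 4 applies with $P_1=y_jy_j^T$. The two-point argument in the proof of Theorem 1 then gives both lower bounds. ∎

### S.4 Proof of Proposition 1

Up to a constant factor, the radial field at a sensor position $y$ of a dipole at $r$ is
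$$\varphi(y;r,u)=\mu(r,u)\cdot\nabla_r|y-r|^{-1}$$
(Sarvas, 1987). Here $u\in\mathbb R^2$ gives the moment in a smooth tangential frame, and $\mu(r,u)$ is the cross product of $r$ with that moment. The map $u\mapsto\mu(r,u)$ is linear and injective.

Suppose that, for infinitely many $n$, the second inequality in (A.1) fails for every $\kappa>0$. For these $n$ there is a field
$$F_n=\sum_i\varphi(\cdot;r_i,u_i)-\sum_i\varphi(\cdot;r_i',u_i')$$
whose modulus at each of the first $n$ sensors is less than $|u_j|\operatorname{dist}(r_j,\mathbf r')/n$. Pass to a subsequence along which both configurations converge. Each limit point is approached by at most one point of each configuration. When it is approached by a pair $r,r'$, write
$$\varphi(\cdot;r,u)-\varphi(\cdot;r',u')=\varphi(\cdot;r',u-u')+\frac{\varphi(\cdot;r,w)-\varphi(\cdot;r',w)}{|r-r'|},\qquad w=|r-r'|u,$$
omitting the last term if $r=r'$.

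Divide $F_n$ by the largest norm among the unpaired moments and the vectors $u-u'$ and $w$. This norm is at least a constant times $|u_j|\operatorname{dist}(r_j,\mathbf r')$. Along a further subsequence, the quotient converges uniformly on the patch to
$$F=\sum_r\{\varphi(\cdot;r,u_r)+\partial_{v_r}\varphi(\cdot;r,w_r)\}.$$
The sum is over distinct points, each derivative is taken in $r$ along a unit vector $v_r$, and not all of the $u_r,w_r$ vanish.

The function $F$ vanishes at every sensor, hence on the patch, and by analyticity on the whole sensor sphere. It is harmonic away from the points $r$ and decays at infinity. It therefore vanishes outside the sphere, and so everywhere away from these points.

Put $\mu=\mu(r,w_r)$ and $\zeta=y-r$. The singular term of degree $-3$ at $r$ is
$$\{3(\mu\cdot\zeta)(v_r\cdot\zeta)-(\mu\cdot v_r)|\zeta|^2\}/|\zeta|^5.$$
It vanishes identically only if $\mu v_r^T+v_r\mu^T$ is a multiple of $I_3$. That matrix has rank at most two, so it must be zero, which forces $w_r=0$. The term of degree $-2$ then forces $u_r=0$. This holds for every $r$, a contradiction. The first inequality in (A.1) follows from the same argument without $\mathbf r'$. ∎
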